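# Cube-root limit theory for componentwise classification of functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Curves can be classified from their values at a few points, selected by minimizing a leave-one-out estimator of error rate. This method is known to be consistent. For the nonparametric Bayes rule we obtain its exact convergence rate and its limit distribution, under smoothness conditions that allow Gaussian populations. For every fixed number of points the rate is $n^{-1/3}$, and the limit is of Chernoff type and depends on neither the kernel nor the bandwidth. Selection raises the error rate above its optimum by an explicit multiple of $n^{-2/3}$, and the minimized criterion falls below the optimum, on average, by three times that amount. We also give a root-$n$ limit for the criterion and consequences for choosing the number of points. No trimming, sample splitting or smoothing of the criterion is used.

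*Some key words:* Classification error rate; cross-validation; cube-root asymptotics; kernel method; Meyer's inequality.

## 1. INTRODUCTION

A classifier for curves is easier to interpret if it examines each curve in only a few places. Delaigle et al. (2012) proposed choosing $r$ such places by minimizing the leave-one-out estimator of error rate, and choosing $r$ by comparing successive minima. They proved that this estimator is uniformly consistent, that the selected points differ from the best ones by $o_p(1)$, and that the selected dimension and the resulting error rate are consistent. These results leave open how accurately the points are located, and how much is lost by searching for them.

Minimizers of error counts over finite-dimensional families typically converge at rate $n^{-1/3}$ (Kim and Pollard, 1990; Mohammadi and van de Geer, 2005; Huang, 2026). Here, however, the decision boundary is estimated nonparametrically from the observations whose errors are being counted. A perturbation argument of the kind used in two-stage problems (Chen et al., 2014) would need the boundary to be accurate to $o(n^{-1/3})$. With the usual bandwidth its error is of order $n^{-2/(r+4)}$, which is too large once $r\ge2$. Central limit theorems for cross-validation (Austern and Zhou, 2020; Bayle et al., 2020) concern the criterion for a given procedure, whereas we need its increments uniformly and to precision $o_p(n^{-2/3})$.

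We show that a cube-root limit nevertheless holds for every $r$, and we use it to sharpen both theorems of Delaigle et al. (2012) for the nonparametric Bayes rule. The main device is to write the centred error count as the divergence of a vector field, whose arguments are the distances of the observations from the Bayes boundary. Meyer's inequality then bounds the count although its terms are discontinuous and dependent. Regions where the data are sparse require a separate argument.

Point selection has been studied in several related settings. Ferraty et al. (2010) treated nonparametric regression, and Berrendero et al. (2016, 2018) proved consistency for other criteria in classification. Lindquist and McKeague (2009) and McKeague and Sen (2010) found limit distributions for a single point in logistic and linear models with Brownian-like predictors. Kneip et al. (2016) and Poß et al. (2020) obtained fast rates for rough curves when the model contains true points of impact. We make no such structural assumption: the label may depend on the whole curve.

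## 2. MODEL AND METHODOLOGY

### 2.1. *Model*

Let $Z_i=(X_i,I_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,I)$, where $X$ is a random function on a compact interval $\mathcal I$ and $I\in\{0,1\}$. Put $\pi_k=\mathrm{pr}(I=k)$ and $\sigma=1-2I$. Let $\mathcal J$ be a compact set of vectors $t=(t_1,\dots,t_r)^{\rm T}$ with $t_1<\dots<t_r$ in the interior of $\mathcal I$, and write $X(t)=\{X(t_1),\dots,X(t_r)\}^{\rm T}$.

Let $f_k(t,\cdot)$ be the density of $X(t)$ in population $k$, and define
$$f=\pi_0f_0+\pi_1f_1,\qquad g=\pi_0f_0-\pi_1f_1,\qquad \mu=g/f .$$
The Bayes rule based on $X(t)$ chooses population 0 when $\mu\{t,X(t)\}>0$. We write $\ell^*(t;Z)$ for the indicator that it errs, and $L(t)=E\ell^*(t;Z)$.

### 2.2. *Selecting the points and their number*

Given a kernel $K$ and a bandwidth $h$, put
$$S(t,x)=\sum_{j=1}^n\sigma_jK[\{x-X_j(t)\}/h].$$
The nonparametric Bayes rule, with sample proportions as priors, chooses population 0 when $S\{t,X(t)\}>0$ and population 1 otherwise. It coincides with the kernel regression classifier. Let $R(t)$ be its error probability given the data, and put $\mathrm{err}(t)=ER(t)$; thus the two populations are weighted by $\pi_0$ and $\pi_1$.

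Let $S_{-i}$ be $S$ without its $i$th term. The leave-one-out estimator of error rate is
$$\widehat{\mathrm{err}}(t)=\frac1n\sum_{i=1}^n\Big(1(\sigma_i=1)-\sigma_i1[S_{-i}\{t,X_i(t)\}>0]\Big).$$
Let $\hat t$ and $t^0$ be any minimizers over $\mathcal J$ of $\widehat{\mathrm{err}}$ and $\mathrm{err}$, respectively, and put $T_r=\widehat{\mathrm{err}}(\hat t)$ and $e_r=\mathrm{err}(t^0)$.

To choose the dimension, fix $\rho\in(0,1)$ and $r_0\geq1$. The two rules of Delaigle et al. (2012) correspond to
$$\hat a_r=T_{r+1}-(1-\rho)T_r\qquad\text{and}\qquad \hat a_r=T_{r+1}-T_r+\rho T_1 .$$
For either rule, $\hat p$ is the least $r\le r_0$ with $\hat a_r\ge0$, or $r_0$ if there is none. Define $a_r$ and $p$ in the same way from the $e_r$. Let $\mathrm{err}^{\rm emp}$ be the expected error rate of the classifier that uses the $\hat p$ selected points.

## 3. THEORETICAL PROPERTIES

### 3.1. *Main results*

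Conditions B and C, and the notion of a regular point, are given in §3.2. Under Condition C, $L$ has a unique minimizer $t^*$, with Hessian $V$. Let $\mathcal B=\{z:\mu(t^*,z)=0\}$, let $v$ be the gradient of $t\mapsto\mu\{t,X(t)\}$ at $t^*$, and put
$$\Gamma(u)=\int_{\mathcal B}E\{|u^{\rm T}v|\mid X(t^*)=z\}\,\frac{f(t^*,z)}{|\nabla_x\mu(t^*,z)|}\,dz ,$$
where $dz$ is surface measure, or counting measure if $r=1$. Let $W$ be the continuous centred Gaussian process on $\mathbb R^r$ with $W(0)=0$ and $E\{W(u)-W(u')\}^2=\Gamma(u-u')$. Define
$$\zeta=\arg\min_u\{\tfrac12u^{\rm T}Vu+W(u)\},\qquad \theta_r=\tfrac12E(\zeta^{\rm T}V\zeta).$$
The minimizer exists and is unique by Lemmas 2.5 and 2.6 of Kim and Pollard (1990). If $\Gamma$ vanishes on a subspace, one first minimizes the quadratic along that subspace.

THEOREM 1. *Fix $r\ge1$ and assume Condition B.*

*(i) If $\mathcal J_0\subseteq\mathcal J$ is uniformly regular then, for some $c>0$,*
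$$\sup_{t\in\mathcal J_0}\Big|\widehat{\mathrm{err}}(t)-\mathrm{err}(t)-\frac1n\sum_{i=1}^n\{\ell^*(t;Z_i)-L(t)\}\Big|=O_p(n^{-1/2-c}),$$
*and $n^{1/2}(\widehat{\mathrm{err}}-\mathrm{err})$ converges weakly, in the supremum norm on $\mathcal J_0$, to a centred Gaussian process.*

*(ii) If Condition C holds, then*
$$n^{1/3}(\hat t-t^0)\to\zeta$$
*in distribution, with convergence of second moments. Moreover, $t^0-t^*=O(n^\epsilon h^3)+o(n^{-1/3})$ for each $\epsilon>0$.*

*(iii) If Condition C holds, then*
$$ER(\hat t)=e_r+\{\theta_r+o(1)\}n^{-2/3},\qquad ET_r=e_r-\{3\theta_r+o(1)\}n^{-2/3}.$$

Along any direction in which $\Gamma>0$, the process $W$ is a Brownian motion. Hence $\mathrm{pr}(\zeta=0)=0$ unless $\Gamma\equiv0$, and the rates in (ii) and (iii) are then exact. For $r=1$, the variable $\{V^2/(4\Gamma(1))\}^{1/3}\zeta$ has the distribution of Chernoff (1964). For $h\asymp n^{-1/(r+4)}$ and $r\le4$, part (ii) shows that $\hat t$ can also be centred at $t^*$.

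The next theorem concerns the choice of dimension. Delaigle et al. (2012) assumed a margin bounded away from zero; we allow the margin $d_n=\min_{r\le p}|a_r|$ to vanish.

THEOREM 2. *Assume Conditions B and C for $r=1,\dots,r_0+1$, with minimizers $t^*_{(r)}$.*

*(i) The variables $n^{1/2}(T_r-e_r)$ are asymptotically jointly normal, with zero means and the covariances of the $\ell^*(t^*_{(r)};Z)$.*

*(ii) If $n^{1/2}d_n\to\infty$, then $\mathrm{pr}(\hat p=p)\to1$.*

*(iii) If $d_n\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$, then $\mathrm{pr}(\hat p\ne p)=O(n^{-m})$ for every $m$, and*
$$\mathrm{err}^{\rm emp}=e_p+\{\theta_p+o(1)\}n^{-2/3}.$$

### 3.2. *Conditions*

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|X\|$ for the sum of the supremum norms of $X$ and its first three derivatives.

*Condition B:*

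(a) $K(u)=K_0(|u|)$ is a probability density on $\mathbb R^r$ with three continuous derivatives, where $K_0$ is nonincreasing and vanishes on $[1,\infty)$; and $h\asymp n^{-\alpha}$ with $0<\alpha\le1/(r+4)$;

(b) $0<\pi_0<1$, $X$ has three continuous derivatives, and all moments of $\|X\|$ are finite;

(c) for $t$ in a neighbourhood of $\mathcal J$, the derivatives of $\log f_k(t,x)$ in $(t,x)$, of orders one to three, are continuous and bounded by $C\langle x\rangle^C$;

(d) $\mathrm{pr}[|\mu\{t,X(t)\}|\le\epsilon]\le C\epsilon^c$ for all $t\in\mathcal J$ and $\epsilon>0$.

We call a point $t^*\in\mathcal J$ *regular* if it has the following two properties.

(R1) $|\mu(t^*,x)|+|\nabla_x\mu(t^*,x)|\ge c$ for all $x$.

(R2) There are three times continuously differentiable functions $\psi_{kl}$, with $\|\psi_{kl}\|\le C$ and $\psi_{kl}(t_j^*)=1(j=l)$, such that, with $A=X(t^*)$ and $Y=X-\sum_{l=1}^rA_l\psi_{Il}$, the vector $A$ has a positive, continuously differentiable conditional density $p(a\mid Y,I)$ satisfying
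$$|\nabla_a\log p(a\mid Y,I)|\le C(\langle a\rangle+\|Y\|)^C .$$

This density specifies the conditional expectation in $\Gamma$. A set is *uniformly regular* if its points are regular with common constants.

*Condition C:* $L$ has a unique minimizer $t^*$ over $\mathcal J$, which is regular and interior to $\mathcal J$; $L$ has two continuous derivatives near $t^*$; and $V=\nabla^2L(t^*)$ is positive definite.

Suppose, for example, that both populations are Gaussian, with three times continuously differentiable paths and covariance matrices that are nonsingular on $\mathcal J$. Then B(b) and B(c) hold. So does (R2), with the $\psi_{kl}$ equal to the coefficients of the regression of $X$ on $A$ in population $k$. Here $\mu=\tanh(\lambda/2)$, where $\lambda(t,\cdot)$ is a polynomial of degree at most two. Therefore B(d) holds if $\lambda(t,\cdot)\not\equiv0$ for every $t\in\mathcal J$ (Carbery and Wright, 2001). Completing the square shows that (R1) holds unless $\lambda(t^*,\cdot)$ and its gradient have a common zero.

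These assumptions are stronger than those needed for consistency. We make no claim about smaller or data-driven bandwidths, or about Fisher's discriminants.

## APPENDIX: PROOFS

### A.1. *Two moment inequalities*

For $m\ge2$ write $\|\xi\|_m=(E|\xi|^m)^{1/m}$, where $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. Meyer's inequality (Nualart, 2006, §1.5) states that, if $\mathsf N$ is standard normal in $\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$\|\mathsf N^{\rm T}F(\mathsf N)-\operatorname{div}F(\mathsf N)\|_m\le C_m\{\|F(\mathsf N)\|_m+\|\nabla F(\mathsf N)\|_m\},$$
where $C_m$ does not depend on $n$. We use the following consequence.

LEMMA 1. *Let $U$ be uniform on $[0,1]^n$, let $E_i$ denote integration over $U_i$, and let $\xi_1,\dots,\xi_n$ be bounded functions of $U$. Let $\Xi_i(U)$ be the integral of $\xi_i-E_i\xi_i$ in its $i$th argument from $0$ to $U_i$. If each $\Xi_i$ is Lipschitz, then*
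$$\Big\|\sum_i(\xi_i-E_i\xi_i)\Big\|_m\le C_m\Big\|\Big[\sum_i\{(\xi_i-E_i\xi_i)^2+|\nabla_{-i}\Xi_i|^2\}\Big]^{1/2}\Big\|_m ,$$
*where $\nabla_{-i}$ is the gradient in the coordinates other than $U_i$.*

*Proof.* Since $\Xi_i=0$ when $U_i\in\{0,1\}$, it extends to a Lipschitz function with period 2 in each argument, odd in the $i$th and even in the others. Apply Meyer's inequality to $F(x)=\lambda^{-1}\Xi(\lambda x)$ and let $\lambda\to\infty$. The terms without derivatives vanish, and the law of $\lambda\mathsf N$ modulo 2 tends to the uniform law in total variation. Both $\operatorname{div}\Xi$ and $|\nabla\Xi|$ are bounded and even in every argument. Hence $\|\operatorname{div}\Xi(U)\|_m\le C_m\|\nabla\Xi(U)\|_m$, which is the claim. □

Suppose that $\xi_i=a(U_i)1(U_i>q)$, where $a$ is continuous and $q$ is a Lipschitz function of the other coordinates. Then, almost everywhere,
$$\nabla_{-i}\Xi_i=-a(q)\{1(U_i>q)-U_i\}\,1(0<q<1)\,\nabla q .\tag{A1}$$

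The next lemma adapts the nested-partition argument of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019), to unequal influences.

LEMMA 2. *Let $\phi_1,\dots,\phi_n$ be functions of $Z_1,\dots,Z_n$, bounded by $a$. Suppose that, for $j\ne i$, replacing $Z_j$ by $Z_j'$ changes $\phi_i$ by at most $\beta(Z_i,Z_j)+\beta(Z_i,Z_j')$. Then*
$$\Big\|\sum_i\{\phi_i-E(\phi_i\mid Z_j,\,j\ne i)\}\Big\|_m\le C_man^{1/2}+C_m\log n\,\Big\|\Big\{\sum_{i\ne j}\beta(Z_i,Z_j)^2\Big\}^{1/2}\Big\|_m .$$

*Proof.* Let $\phi_i'$ be $\phi_i$ with $Z_i$ replaced by an independent copy $Z_i'$. Given the data, the $\phi_i'$ are independent, so their centred sum has norm at most $C_man^{1/2}$. It remains to bound $\sum_i(\phi_i-\phi_i')$.

Condition on the unordered pairs $\{Z_i,Z_i'\}$, and let random signs $\varepsilon_i$ determine their order. Then $\phi_i-\phi_i'=\varepsilon_iF_i$, where $|F_i|\le2a$ and $F_i$ does not depend on $\varepsilon_i$. Reversing $\varepsilon_j$ changes $F_i$ by at most $b_{ij}$, the sum of the four values of $\beta$ on pairs $i$ and $j$.

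Starting from $\{1,\dots,n\}$ at level 0, split each block in two by independent fair coin tosses, and continue. Fix the resulting partitions, and let $F_i^l$ be the average of $F_i$ over the signs in the block of $i$ at level $l$. The $F_i^0$ are constants, so they contribute at most $C_man^{1/2}$, and $F_i^l=F_i$ for large $l$.

Within a block at level $l+1$, the differences $F_i^{l+1}-F_i^l$ do not depend on the signs of that block. Apply the Khintchine and bounded difference inequalities in each block, and the Cauchy–Schwarz inequality across blocks. This gives
$$\Big\|\sum_i\varepsilon_i(F_i^{l+1}-F_i^l)\Big\|_m^2\le C_m\min(2^{l+1},n)\sum_{i\neq j}b_{ij}^2\,1(i,j\text{ share a block at level }l).$$
The indicator has mean $2^{-l}$. Taking square roots, averaging over partitions and summing over $l$ gives $C_m\log n\,(\sum b_{ij}^2)^{1/2}$. Finally, $b_{ij}^2$ is at most 16 times the conditional mean of $\beta(Z_i,Z_j)^2$, so Jensen's inequality completes the proof. □

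When such difference bounds are available only on a subset, we use McShane's extension theorem. It states that a real function which is Lipschitz for a seminorm on a subset extends to the whole space with the same Lipschitz constant and the same bound.

### A.2. *Notation and preliminary bounds*

A number is *negligible* if it is $O(n^{-m})$ for all $m$, and an event is negligible if its probability is. All variables below have moments bounded by powers of $n$, so negligible events and terms can be ignored. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le b\xi'$, where $\|\xi'\|_m=O(n^\epsilon)$ for all $m$ and $\epsilon>0$, uniformly in all indices. Such bounds hold simultaneously over polynomially many indices.

Until §A.5, $t^*$ is any regular point, and the bounds depend on it only through the constants in (R1) and (R2). Put
$$\eta=n^{-\gamma},\qquad\mathcal T=\{t:|t-t^*|\le\eta^2\},\qquad N(x)=nh^rf(t^*,x),\qquad N_0=h^{-2}\eta^{-6}.$$
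We write $a\lesssim b$ if $a=O(\eta^{-C}b)$ with $C$ independent of $\gamma$. The constant $\gamma>0$ is taken so small that $h\le\eta^6$, and that each of the finitely many factors $\eta^{-C}$ below is dominated by the fixed power of $n$ that accompanies it. We often use $h^{-1}=O(n^{1/5})$ and $h^{-r-4}=O(n)$.

By B(b) there is a sequence $B=n^{o(1)}$, tending to infinity, such that the event $\|Y\|+r\|X\|>B$ is negligible. Call a curve *tame* if $\|Y\|\le B$ and $|A|\le4B$.

For $|x|\le5B$, condition B(c) implies that $f\prec1$, that the derivatives of $\mu$ up to order three are $O_\prec(1)$, and that those of $f$ and $g$ are $O_\prec(f)$. It also implies that each $f_k$ changes by a factor $1+o(1)$ when $(t,x)$ moves by $O(\eta)$.

Let $D$ denote differentiation in $(t,x)$. For $k=0,1,2$, simultaneously for $|x|\le5B$ and $t$ near $\mathcal J$,
$$h^k|D^k(S-nh^rg)|\prec(1+nh^rf)^{1/2}+nh^{r+2}f,\qquad\#\{j:|X_j(t)-x|\le2h\}\prec1+nh^rf.\tag{A2}$$
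Indeed, $ES(t,x)=nh^r\int K(u)g(t,x-hu)\,du$, and Taylor expansion gives the bias term. Each summand of $h^kD^kS$ is $O_\prec[1\{|X_j(t)-x|\le h\}]$, so Rosenthal's inequality gives the bounds on a grid of polynomial size. Third derivatives, and windows of radius $3h$, extend them off the grid. The same bounds hold for $S_{-i}$ and for Poisson samples.

For $\phi\ge0$, the divergence theorem bounds the integral of $\phi|\nabla_x\mu|$ over a regular level set of $\mu(t,\cdot)$ by $\int|\operatorname{div}(\phi\nabla_x\mu)|\,dx$. Take first $\phi=(\langle x\rangle+\|Y\|)^Cp(x\mid Y,I)$ and then a cut-off function, and use (R1), (R2) and the coarea formula. For $t\in\mathcal T$ and all $\epsilon>0$ this gives
$$E\int_{\mathcal B}(1+|v|)\,p(z\mid Y,I)\,dz\le C,\qquad\mathrm{vol}\{x:|x|\le4B,\ |\mu(t,x)|\le\epsilon\}\prec\epsilon ,\tag{A3}$$
where $v$ is evaluated at $A=z$. It also shows that the zero set of $\mu(t,\cdot)$ has area $O_\prec(1)$ within $|x|\le4B$. In particular, $\Gamma$ is finite.

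We now separate the dense and sparse regions. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put
$$\omega_0(x)=1-\chi(|x|/B),\qquad\omega_1=\omega_0\,\chi(N/N_0),\qquad\omega_2=\omega_0-\omega_1 .$$
Their derivatives up to order two are $O_\prec(1)$. For $k=1,2$ define
$$\ell_k(G,t;Z)=-\sigma\omega_k\{X(t)\}1[G\{t,X(t)\}>0],\qquad R_k(G,t)=-\int\omega_kg\,1(G>0)\,dx .$$
With nonrandom functions $\Lambda_k$ to be specified, put
$$Q_k(t)=\sum_i\ell_k(S_{-i},t;Z_i)-n\Lambda_k(t),\qquad Q_k'(t)=n\{R_k(S,t)-\Lambda_k(t)\},$$
$$Q_k^*(t)=\sum_i\ell_k(\mu,t;Z_i)-nR_k(\mu,t).$$
Up to negligible terms,
$$\widehat{\mathrm{err}}=n^{-1}\sum_i1(\sigma_i=1)+\sum_k(\Lambda_k+Q_k/n),\qquad R=\pi_0+\sum_k(\Lambda_k+Q_k'/n),$$
and $L=\pi_0+\sum_kR_k(\mu,\cdot)$. In the next two sections $s$ and $t$ belong to $\mathcal T$.

### A.3. *The dense region*

PROPOSITION 1. *There is a function $\Lambda_1$ with the following properties, outside a negligible event.*

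*(a) Uniformly on $\mathcal T$, the gradient of $\Lambda_1-R_1(\mu,\cdot)$ is $\lesssim h^3$ and its Hessian is $o(1)$. Also, $|EQ_1|+|EQ_1'|\lesssim1$.*

*(b) $\sup_t|\nabla Q_1'(t)|\prec(n/h)^{1/2}$, and $Q_1(t)-Q_1^*(t)\prec n^{1/2}\eta$ for each $t$.*

*(c) For $\delta\ge n^{-1/2}$ and each $s$ and $m$,*
$$\Big\|\sup_{t:|t-s|\le\delta}|Q_1(t)-Q_1(s)|\Big\|_m\le C_m\{(n\delta)^{1/2}+n^{2/3}\eta\delta\}.$$

*(d) If $s=s_n$ is nonrandom and $|s-t^*|\le\eta^2/2$, then $n^{-1/3}\{Q_1(s+n^{-1/3}u)-Q_1(s)\}$ converges weakly to $W(u)$, uniformly on compact sets.*

*Proof. Step 1: coordinates near the boundary.* Let $\nu(z)$ be the unit vector in the direction of $\nabla_x\mu(t^*,z)$, and put
$$\mathcal B_n=\{z\in\mathcal B:|z|\le3B,\ N(z)\ge N_0/2\},\qquad\mathcal N=\{z+y\nu(z):z\in\mathcal B_n,\ |y|\le\eta\}.$$
Taylor expansion gives $(z-z')^{\rm T}\nu(z)\prec|z-z'|^2$ on $\mathcal B_n$. Hence this parametrization is one-to-one for large $n$. Its Jacobian equals 1 at $y=0$ and has $y$-derivatives that are $O_\prec(1)$. A point outside $\mathcal N$, but within $\eta$ of the support of $\omega_1$, is at distance at least $\eta$ from $\mathcal B$. By (R1), $|\mu(t^*,\cdot)|\ge c\eta$ there.

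Call a tame curve *active* if $A=z+y\nu(z)\in\mathcal N$, and then put $\Omega=(Y,I,z)$. By (R2), the density $p_\Omega$ of $y$ given $\Omega$ equals $\{1+o(1)\}/(2\eta)$, and $p_\Omega'\prec1/\eta$. Let $U$ be the value at $y$ of the corresponding distribution function. For other curves put $\Omega=Z$, and let $U$ be an independent uniform variable. Then the $U_i$ are independent and uniform, and independent of the $\Omega_i$.

For $\phi\ge0$,
$$E\{1(\text{active})\,p_\Omega(0)\phi(\Omega)\}=E\Big\{1(\|Y\|\le B)\int_{\mathcal B_n}\phi(Y,I,z)\,p(z\mid Y,I)\,dz\Big\}.\tag{A4}$$
Put $w=1+|v|/|\nabla_x\mu(t^*,z)|$, with $v$ evaluated at $y=0$. Then $w\prec1$, and (A3), (A4) and Rosenthal's inequality give $\|\sum_{i\ \rm active}w_i\|_m\le C_mn\eta$.

*Step 2: the estimated boundary.* Define
$$\mathcal Q=\{x:|x|\le4B,\ N(x)\ge N_0/4\},\qquad\|F\|_{\mathcal Q}=\max_{k\le2}h^{k-1}\sup_{\mathcal T\times\mathcal Q}|D^kF|,$$
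and let $\mathcal G=\{G:\|G-\mu\|_{\mathcal Q}\le\eta^2\}$. Write $\hat\mu=S/(nh^rf)=\sum_j\kappa_j$ and $\hat\mu_{-i}=\hat\mu-\kappa_i$. By (A2), all these estimators are within $O_\prec(\eta^3)$ of $\mu$.

Let $\hat G$ and $G_i$ be the radial retractions of $\hat\mu$ and $\hat\mu_{-i}$ onto the ball $\mathcal G$. They are Lipschitz in $(U_1,\dots,U_n)$, with constants polynomial in $n$. Off a negligible event they agree locally with $\hat\mu$ and $\hat\mu_{-i}$, so we may use them in place of $S$ and $S_{-i}$. Note that $G_i$ does not depend on $Z_i$.

Let $G\in\mathcal G$. For a tame inactive curve, $G\{t,X(t)\}=\mu(t^*,A)+O_\prec(\eta^2)$ wherever $\omega_1\{X(t)\}\ne0$. By Step 1, the indicator in $\ell_1$ can then be replaced by $1\{\mu(t^*,A)>0\}$, which involves neither $G$ nor $t$.

Next let $x(t,y)$ denote either $z+y\nu(z)$ with $z\in\mathcal B_n$, or the vector $X(t)$ of an active curve with $\Omega$ fixed. Put $\tilde G(t,y)=G\{t,x(t,y)\}$. Then
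$$\partial_y\tilde G=|\nabla_x\mu(t^*,z)|+O_\prec(\eta),\qquad\tilde G(t,0)\prec\eta^2,$$
and the second derivatives of $\tilde G$ are $O_\prec(1/h)$. Therefore $\tilde G(t,\cdot)$ is increasing and has a unique zero $\tau(G,t)\prec\eta^2$, with $\nabla_t\tau\prec1$ and $\nabla_t^2\tau\prec1/h$. For an active curve,
$$\nabla_t\tau=-v/|\nabla_x\mu(t^*,z)|+O_\prec(\eta),\qquad|\nabla_t\tau|\le w .\tag{A5}$$

The derivative of $\tau$ with respect to $G$ in the direction $F$ is $\dot\tau=-\tilde F/\partial_y\tilde G$, evaluated at $y=\tau$. Thus $x(t,\tau)$ stays within $h$ of $x^\circ=x\{t,\tau(\mu,t)\}$. Introduce the seminorm
$$[F]=\sup_{|x-x^\circ|\le h}\{|DF(t,x)|+|F(t,x)|/h\}.$$
Differentiating $\dot\tau$ in $t$ gives
$$\dot\tau\prec h[F],\qquad\nabla_t\dot\tau\prec[F].\tag{A6}$$
Since $\mathcal G$ is convex, these are also Lipschitz bounds on $\mathcal G$, with nonrandom constants.

We have $[\kappa_j]\prec\{hN(z)\}^{-1}$ and, for active $j$, $[\partial\kappa_j/\partial y_j]\prec\{h^2N(z)\}^{-1}$. Both vanish unless $|X_j(t)-x^\circ|\le2h$. By (A2),
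$$\sum_j[\kappa_j]^2+h^2\sum_{j\ \rm active}[\partial\kappa_j/\partial y_j]^2\prec\{h^2N(z)\}^{-1}\le2\eta^6 .\tag{A7}$$

Define $\Lambda_1=ER_1(\hat G,\cdot)$. Put $\ell_i(t)=\ell_1(G_i,t;Z_i)$ for tame curves and $\ell_i=0$ otherwise. Then $Q_1=H_1+H_2+H_3$, where
$$H_1=\sum_i(\ell_i-E_i\ell_i),\qquad H_2=\sum_i\{E_i\ell_i-R_1(G_i,\cdot)\},\qquad H_3=\sum_i\{R_1(G_i,\cdot)-\Lambda_1\}.$$
Replacing $G_i$ by $\mu$ gives, in the same way, $Q_1^*=H_1^*+H_2^*$.

*Step 3: the term $H_3$.* Take $x(t,y)=z+y\nu(z)$, and write $[\cdot]_z$ for the seminorm, $f_z=f(t^*,z)$ and $\Delta(t)=\tau(G,t)-\tau(\mu,t)$. Then
$$R_1(G,t)-R_1(\mu,t)=\int_{\mathcal B_n}\Theta_z\,dz,\qquad\Theta_z=\int_0^{\Delta(t)}\vartheta_z(t,y)\,dy .$$
Here $\vartheta_z(t,y)$ is the product of $\omega_1g$ and the Jacobian, at normal coordinate $\tau(\mu,t)+y$. It vanishes at $y=0$, and its derivatives up to order two are $O_\prec(f_z)$. The chain rule gives
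$$\nabla_t\Theta_z\prec f_z|\Delta|(|\Delta|+|\nabla\Delta|),\qquad\nabla_t^2\Theta_z\prec f_z(|\nabla\Delta|^2+|\Delta|/h).$$
By (A6), these are $O_\prec(f_zh[G-\mu]_z^2)$ and $O_\prec(f_z\eta^2)$. By (A2), $[\hat\mu-\mu]_z^2\prec h^2+\{h^2N(z)\}^{-1}$. Integrating over $z$ proves the derivative bounds in (a).

The same calculation shows that $R_1(\cdot,t)$ and $\nabla_tR_1(\cdot,t)$ are Lipschitz on $\mathcal G$ for the seminorm $\int f_z[\cdot]_z\,dz$, with constants $O_\prec(h^2)$ and $O_\prec(h)$, respectively.

Put $\beta_j=\int f_z[\kappa_j]_z\,dz$. The integrand vanishes outside a set of area $O(h^{r-1})$, so $\beta_j\prec(nh^2)^{-1}$. By (A3), $\mathrm{pr}(\beta_j\ne0)\prec h$. Hence $\sum_j\beta_j\prec1/h$ and $\sum_j\beta_j^2\prec(nh^3)^{-1}$.

Extend the two functionals off $\mathcal G$, and apply Burkholder's inequality to their Doob martingales. This gives $Q_1'(t)\prec(nh)^{1/2}$ and $\nabla Q_1'(t)\prec(n/h)^{1/2}$. The Hessian bound and a grid make the latter uniform in $t$. Also $H_3-Q_1'\prec h$ and $\nabla(H_3-Q_1')\prec1$. Since $H_1$, $H_2$ and $Q_1'$ have negligible means, (a) follows, and
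$$H_3(t)\prec(nh)^{1/2},\qquad H_3(t)-H_3(s)\prec(n/h)^{1/2}|t-s|.\tag{A8}$$

*Step 4: the term $H_2$.* For an active curve, the average of $\ell_1(G,t;Z)$ over $U$ is
$$\bar\ell(G,t)=-\sigma\int_{\tau(G,t)}^{\eta}\omega_1\{x(t,y)\}p_\Omega(y)\,dy .$$
By (A6), $\nabla_t\bar\ell$ is bounded, and Lipschitz in $G$ for $[\cdot]$, with constants $O_\prec(1/\eta)$. The same holds for $\bar\ell(G,t)-\bar\ell(\mu,t)$, with constants $O_\prec(h/\eta)$. For inactive curves, the corresponding gradient is $O_\prec(1)$ and free of $G$, and the difference is zero.

Extend these functionals off $\mathcal G$ and apply Lemma 2, with $\beta(Z_i,Z_j)$ proportional to $[\kappa_j]$ in the seminorm of curve $i$. Using (A7), and integrating the gradient from $s$ to $t$, we obtain
$$H_2(t)-H_2(s)\prec n^{1/2}|t-s|/\eta,\qquad H_2(t)-H_2^*(t)\prec n^{1/2}h/\eta .\tag{A9}$$

*Step 5: the term $H_1$.* We apply Lemma 1 conditionally on the $\Omega_i$. For active $i$, let $q_i(t)$ be the value of $U_i$ corresponding to $y_i=\tau(G_i,t)$. Then
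$$\ell_i(t)=-\sigma_i\omega_1\{X_i(t)\}1\{U_i>q_i(t)\}.$$
The threshold $q_i(t)=1/2+o(1)$ does not depend on $U_i$, and $|q_i(t)-q_i(s)|\le w_i|t-s|/\eta$.

For active $j\ne i$ we have $\partial q_i/\partial U_j=\{p_{\Omega_i}(\tau)/p_{\Omega_j}(y_j)\}\,\partial\tau/\partial y_j$. Hence (A6) and (A7) give, for gradients in $(U_1,\dots,U_n)$,
$$|\nabla q_i(t)|\prec\eta^3,\qquad\sum_{i\ \rm active}|\nabla q_i(t)-\nabla q_i(s)|^2\prec\sum_{i\ \rm active}\frac{|t-s|^2}{h^4N(z_i)}\prec n|t-s|^2 .\tag{A10}$$
The last bound holds because $1(\text{active})/N(z)$ is bounded and has mean $O_\prec\{(nh^r)^{-1}\}$.

For $d\le2\eta^2$, let $J_i(d)$ indicate that $i$ is active and $|U_i-q_i(s)|\le w_id/\eta$. Put $M(d)=\sum_iJ_i(d)$. By Step 1, $\|\sum_iE_iJ_i(d)\|_m\le C_mnd$. For $\xi_i=J_i(d)$, formula (A1) gives $|\nabla_{-i}\Xi_i|=J_i(d)|\nabla q_i(s)|$. Lemma 1 therefore yields
$$\|M(d)\|_m\le C_mnd+C_m\{1+nd+\|M(d)\|_m\}^{1/2},$$
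and so
$$\|M(d)\|_m\le C_m(1+nd).\tag{A11}$$

Now take $\xi_i=\ell_i(t)-\ell_i(s)$ and $\delta=|t-s|$. Then $|\xi_i|\le J_i(\delta)+O_\prec(\delta)$ and, by (A1),
$$|\nabla_{-i}\Xi_i|\le\{J_i(\delta)+O_\prec(\delta)\}|\nabla q_i(t)|+|\nabla q_i(t)-\nabla q_i(s)|.\tag{A12}$$
Lemma 1, (A10) and (A11) give $\|H_1(t)-H_1(s)\|_m\le C_m(1+n\delta)^{1/2}$. Together with (A8) and (A9), this shows that
$$\|Q_1(t)-Q_1(s)\|_m\le C_m\{(1+n\delta)^{1/2}+n^{2/3}\eta\delta\}.$$
By (A11), the oscillation of $Q_1$ on a ball of radius $1/n$ is $O_\prec(1)$. Dyadic chaining down to that radius, with $m>2r$, proves (c).

For $\xi_i=\ell_i(s)-\ell_1(\mu,s;Z_i)$ we have $|\xi_i|\le J_i(h)$ and $|\nabla_{-i}\Xi_i|\prec\eta^3$. Thus $H_1(s)-H_1^*(s)\prec n^{1/2}\eta^3$. With (A8) and (A9), this completes (b).

*Step 6: the Gaussian limit.* Part (c), with $m>2r$, gives asymptotic equicontinuity. By (A8) and (A9), it remains to find the finite-dimensional limits for $H_1$. Let $t=s+n^{-1/3}u$ and $\xi_i(u)=\ell_i(t)-\ell_i(s)$.

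Divide $[0,1]$ into equal intervals of length $b\asymp n^{-1/3}\eta^{-2}$. Let $E_i'$ average $U_i$ over the interval containing it, and let $\mathcal F$ be generated by these $n$ intervals and the $\Omega_i$. Put $J_i'=J_i(2b\eta)$, so that $\sum_iJ_i'\prec n^{2/3}/\eta$. If the interval containing $U_i$ meets the segment from $q_i(s)$ to $q_i(t)$, then $J_i'=1$.

First apply Lemma 1 to $E_i'\xi_i$. Its function $\Xi_i$ is the piecewise linear interpolant, in $U_i$, of that for $\xi_i$. Hence (A12) holds with $J_i'$ in place of $J_i(\delta)$. Also $|E_i'\xi_i|+|E_i\xi_i|\prec\eta J_i'+n^{-1/3}/\eta$. It follows that
$$\sum_i(E_i'\xi_i-E_i\xi_i)\prec n^{1/3}\eta^{1/2}.$$

Next define $\tilde\ell_i$ and $\tilde\xi_i$ by replacing $q_i$ with $\tilde q_i=E(q_i\mid\mathcal F)$. Neither threshold depends on $U_i$. Poincaré's inequality on a cube of side $b$, with (A10), gives
$$E(\ell_i-\tilde\ell_i)^2\le E\{1(i\text{ active})|q_i-\tilde q_i|\}\prec b\eta^3 .$$
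Apply Lemma 1 with $m=2$ conditionally on $\mathcal F$, after rescaling each interval to $[0,1]$. The rescaling leaves $|\nabla q_i|$ unchanged, and (A1) bounds the gradient term by $J_i'|\nabla q_i|$. At both $s$ and $t$, therefore,
$$E\Big\{\sum_i(1-E_i')(\ell_i-\tilde\ell_i)\Big\}^2\prec nb\eta^3+n^{2/3}\eta^5\prec n^{2/3}\eta .$$
Consequently $H_1(t)-H_1(s)=\sum_i\xi_i^\circ(u)+o_p(n^{1/3})$, where $\xi_i^\circ=\tilde\xi_i-E_i'\tilde\xi_i$. Given $\mathcal F$, the $\xi_i^\circ$ are independent, centred and bounded.

The bounds above also give $E(\xi_i^\circ-\xi_i)^2=o(n^{-1/3})$. By the conditional Lindeberg theorem and polarization, it now suffices to prove that
$$n^{-2/3}\sum_i\{\xi_i(u)-\xi_i(u')\}^2\to\Gamma(u-u')\quad\text{in }L^1.\tag{A13}$$

Let $q_i$ and $q_i'$ be the thresholds for $u$ and $u'$, and let $\iota_i$ indicate that $i$ is active and $U_i$ lies between them. The summand in (A13) is $\{\omega_1(z_i)^2+O_\prec(\eta)\}\iota_i+O_\prec(n^{-2/3})$. The argument at (A12), applied to the minimum and maximum of the two thresholds, gives
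$$\Big\|\sum_{i\ \rm active}\omega_1(z_i)^2(\iota_i-|q_i-q_i'|)\Big\|_2=O(n^{1/3}).$$
By (A5),
$$|q_i-q_i'|=n^{-1/3}p_{\Omega_i}(0)\Big\{\frac{|(u-u')^{\rm T}v_i|}{|\nabla_x\mu(t^*,z_i)|}+O_\prec(\eta)\Big\}.$$
By (A3) and (A4), the remainder contributes $o(1)$. The leading terms form an average of independent variables that are $O_\prec(1/\eta)$, so its variance tends to zero. Since $\omega_1\to1$ pointwise, (A3), (A4) and dominated convergence show that its mean tends to $\Gamma(u-u')$. This proves (A13). □

### A.4. *The sparse region*

PROPOSITION 2. *There is a function $\Lambda_2$ with the following properties, where $Q$ denotes either $Q_2$ or $Q_2'$.*

*(a) Uniformly on $\mathcal T$, the gradient of $\Lambda_2-R_2(\mu,\cdot)$ is $\lesssim h^3$ and its Hessian is $o(1)$. Also, $|EQ_2-EQ_2'|\lesssim1$.*

*(b) $\sup_t|Q(t)|\prec n^{1/2}\eta$, and $Q_2^*(t)\prec n^{1/2}\eta$ for each $t$.*

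*(c) For $\delta\ge n^{-1/3}$ and each $s$, $\ \|\sup_{t:|t-s|\le\delta}|Q(t)-Q(s)|\|_2\le Cn^{2/3}\eta\delta$.*

*Proof. Step 1: Poisson sampling.* Let $\mathcal S=\{x:|x|\le3B,\ N(x)\le3N_0\}$. On $\mathcal S$ we have $N\lesssim h^{-2}$ and $f\lesssim h^2$. Deleting one observation affects $S(t,x)$ with probability $O(h^rf)$, so
$$|EQ_2-EQ_2'|\le C\int\omega_2fN\,dx\lesssim1 .$$

Among tame curves, only those with $A\in\mathcal S$ affect $Q_2$ or $Q_2'$, and $\mathrm{pr}(A\in\mathcal S)\lesssim h^2$. Rosenthal's inequality gives the bound on $Q_2^*$. A binomial mass function with success probability at most $1/2$ is bounded by a constant times the Poisson mass function with the same mean. It therefore suffices to prove the remaining moment bounds when the sample size is Poisson with mean $n$, as we assume from now on.

Put $P(t,x)=\mathrm{pr}\{S(t,x)>0\}$ and $\Lambda_2=-\int\omega_2gP\,dx$. By Mecke's formula, $Q_2$ has mean zero, as does $Q_2'$. By Jensen's inequality, $nR_2(S,t)$ may be replaced by the sum of $\ell_2(S,t;\cdot)$ over an independent Poisson sample. The argument for $Q_2$ applies to that sum as well, so we treat only $Q_2$.

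*Step 2: smoothness of $\Lambda_2$.* For $x\in\mathcal S$, (A2) gives, off a negligible event,
$$|S-nh^rg|+h|DS|\lesssim(1+N)^{1/2}.\tag{A14}$$
For a large constant $C_0$, independent of $\gamma$, let
$$\mathcal U_t=\{x\in\mathcal S:|\mu(t,x)|\le\eta^{-C_0}(1+N)^{-1/2}\}.$$
If $x\in\mathcal S\setminus\mathcal U_t$, then $S$ and the $S_{-i}$ have the sign of $\mu(t,x)$ at all points within $h$ of $(t,x)$, off a negligible event. Splitting according to dyadic values of $1+N$, and using (A3), we find that
$$\int_{\mathcal U_t}(1+N)^k\,dx\lesssim h^{1-2k}\qquad(k=\tfrac12,1,2).\tag{A15}$$

The event $S(t,x)>0$ is a fixed function of the labelled Poisson process of points $X_j(t)$ within $h$ of $x$. Let $\mathcal L_t$ be the likelihood of that process. By B(c), $\nabla_t^k\mathcal L_t/\mathcal L_t$ has mean zero and $L^2$ norm $\lesssim(1+N)^{k/2}$, for $k=1,2$. Moreover,
$$\nabla_t^kP=E[\{1(S>0)-1(\mu>0)\}\nabla_t^k\mathcal L_t/\mathcal L_t].$$
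Thus $|\nabla_t^kP|\lesssim(1+N)^{k/2}$ on $\mathcal U_t$. Elsewhere in $\mathcal S$, both $\nabla_t^kP$ and $P-1(\mu>0)$ are negligible.

On $\mathcal U_t$ we have $|g|\lesssim f(1+N)^{-1/2}$. Hence (A15) gives
$$|\nabla\{\Lambda_2-R_2(\mu,\cdot)\}|\lesssim\int_{\mathcal U_t}f\lesssim h^3,\qquad|\nabla^2\Lambda_2|\lesssim\int_{\mathcal S}f+\int_{\mathcal U_t}f(1+N)^{1/2}\lesssim h^2 .$$
Finally,
$$-\nabla^2R_2(\mu,t)=\int_{\mu>0}\omega_2\nabla_t^2g\,dx+\int_{\mu=0}\omega_2f\,\frac{\nabla_t\mu\,\nabla_t\mu^{\rm T}}{|\nabla_x\mu|}\,dz,$$
which is also $\lesssim h^2$. This proves (a).

*Step 3: changes of classification.* Fix $s$ and $\delta\in[n^{-2},h\eta]$. Say that a tame curve $i$ with $X_i(s)\in\mathcal S$ *switches* if $1[S_{-i}\{t,X_i(t)\}>0]$ is not constant on $|t-s|\le\delta$. Off a negligible event, this requires $X_i(s)\in\mathcal U_s$. We bound the probability that one or two given curves, added to the Poisson sample, switch. Let $x=X_1(s)$.

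Suppose first that $N(x)\le2/\eta$. Each scaled distance $d_j=|x-X_j(s)|/h$ changes by at most $\epsilon=CB\delta/h$ as $t$ varies. Extend $K_0$ as a constant to negative arguments. By monotonicity, $S_{-1}\{t,X_1(t)\}$ lies between $S^-$ and $S^+$, where $S^\pm=\sum_j\sigma_jK_0(d_j\mp\sigma_j\epsilon)$.

The probability of a switch is therefore at most $\mathrm{pr}(S^+>0)-\mathrm{pr}(S^->0)$. This is bounded by the total variation distance between the two shifted Poisson processes of labelled distances on $(-\infty,1]$, and hence by the $L^1$ distance between their intensities. The intensities have total variation $O(N)$ on $(-\infty,2]$. So the probability is $O(N\epsilon)\lesssim\delta/h$.

Suppose next that $N(x)\ge1/\eta$. By (A14), a switch requires $|S_{-1}(s,x)|\le\epsilon N^{1/2}$, for some $\epsilon\lesssim\delta/h$. Let the second curve have $X_2(s)=x+hd$ with $0<|d|\le r^{1/2}$, and put
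$$\Phi_d(u)=\big(K(u),\ \{K(u+d)-K(u)\}/|d|\big).$$
With their limits as $d\to0$, these maps form a compact family in the $C^1$ norm. The two components of each are compactly supported, and their Fourier transforms show that they are linearly independent. No nontrivial combination of them is constant, so $(u,u')\mapsto\Phi_d(u)+\Phi_d(u')$ has rank two somewhere.

Let $u$ and $u'$ be independent and uniform on the ball of radius $2+r^{1/2}$. By the implicit function theorem and compactness, the law of $\Phi_d(u)+\Phi_d(u')$ dominates $c$ times the uniform law on an axis-parallel square of side $c$, with $c$ independent of $d$.

For at least one label, the points $\{x-X_j(s)\}/h$ contain a homogeneous Poisson process of intensity $cN$ on that ball. Pair its points. Except with probability $Ce^{-cN}$, the sum $\sum_j\sigma_j\Phi_d[\{x-X_j(s)\}/h]$ then contains at least $cN$ independent summands that are uniform on a square. Given everything else, its two coordinates are independent and have densities bounded by $CN^{-1/2}$.

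A switch of the first curve confines the first coordinate to a fixed interval of length $C\epsilon N^{1/2}$. A switch of both also confines the second coordinate to one of length $C\epsilon N^{1/2}/|d|$. The probabilities of these events are thus at most $C\epsilon$ and $C\epsilon\min(1,\epsilon/|d|)$, respectively. The integral of the latter over $d$ is $\lesssim(\delta/h)^2$.

*Step 4: summation.* Partition $\mathbb R^r$ into cubes of side $h$, and allocate tame curves to cubes according to $X_i(s)$. For $|t-s|\le\delta$, the contribution of a cube to $\sum_i\ell_2(S_{-i},t;Z_i)$ depends only on curves within $3h$ of it. The cubes can thus be divided into a bounded number of classes, within each of which the contributions are independent.

The increment from $s$ to $t$ of the contribution of cube $\mathsf c$ is at most $M_{\mathsf c}$, defined as the number of its curves that switch plus $\delta/\eta$ times the number of its curves in $\mathcal S$. Where $N\le2/\eta$, a cube holds at most $\eta^{-2}$ curves off a negligible event, so only the one-curve bound is needed there. Step 3, Mecke's formula and (A15) give $\sum_{\mathsf c}EM_{\mathsf c}\lesssim n\delta$ and
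$$\sum_{\mathsf c}EM_{\mathsf c}^2\lesssim\frac{\delta^2}{h^{r+4}}+\frac1{h^r}\int_{\mathcal U_s}\Big(\frac{N\delta}h+\frac{N^2\delta^2}{h^2}\Big)dx\lesssim nh^2\delta+\frac{n\delta^2}h .$$

Cover $|t-s|\le\delta$ by polynomially many balls of radius $n^{-2}$. On each, bracket the increment of every cube by its supremum and infimum. By the first-moment bound at radius $n^{-2}$, the two sums of brackets have means differing by $o(1)$. Symmetrization and the maximal inequality for Rademacher sums now give
$$E\sup_{|t-s|\le\delta}|Q_2(t)-Q_2(s)|^2\le C+C\log n\sum_{\mathsf c}EM_{\mathsf c}^2 .$$
For $n^{-1/3}\le\delta\le h\eta$, the right side is $\lesssim n^{4/3}\delta^2(h^2+n^{-1/3}/h)$. This proves (c) in that range.

For (b), cover $\mathcal T$ by balls of radius $n^{-2}$. On the ball with centre $s$, off a negligible event,
$$|\ell_2(S_{-i},t;Z_i)-\ell_2(\mu,s;Z_i)|\le1\{X_i(s)\in\mathcal U_s\}+n^{-2}/\eta .$$
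Bracket the cube sums of these differences as before. By (A15), their second moments add up to $\lesssim h^{-r-3}=O(nh)$, and each has $L^m$ norm $\lesssim h^{-2}=O\{(nh)^{1/2}\}$. Rosenthal's inequality, a union bound over the balls and the bound on $Q_2^*$ give
$$\sup_t|Q_2(t)|\prec\eta^{-C}(nh)^{1/2}.$$
This proves (b). It also proves (c) for $\delta>h\eta$, because $n^{1/3}h$ grows as a power of $n$. □

### A.5. *Proofs of the theorems*

*Proof of Theorem 1.* (i) Cover $\mathcal J_0$ by polynomially many balls of radius $n^{-1/2}$ with centres in $\mathcal J_0$, and use each centre as $t^*$. Propositions 1(a), 1(b) and 2(b) give the expansion at the centres, with remainder $O_\prec(n^{-1/2}\eta)$. With Proposition 1(c), they bound the oscillation of $\widehat{\mathrm{err}}-\mathrm{err}$ on each ball by the same amount.

The function $\ell^*(\cdot\,;Z)$ can vary on a ball with centre $s$ and radius $\delta$ only if $|\mu\{s,X(s)\}|\le C\delta(1+\|X\|)^C$. By B(b) and B(d), this has probability $O(\delta^c)$. The class $\{\ell^*(t;\cdot):t\in\mathcal J\}$ therefore has polynomial bracketing numbers, and is Donsker (van der Vaart and Wellner, 1996, §2.5.2). Bernstein's inequality, applied to brackets of $L^1$ size $1/n$, shows that its centred empirical mean oscillates by $O_p(n^{-1/2-c})$, uniformly over our balls. This proves (i).

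(ii) We first localize the minimizers. By (A2), off a negligible event, $|S_{-i}/(nh^r)-g|\le h$ for $t\in\mathcal J$ and $|x|\le B$, and likewise for $S$. Each error indicator then lies between two functions of $\sigma g\{t,X(t)\}$ that have Lipschitz constant $1/h$ and equal $\ell^*$ unless $|g|\le2h$. Evaluating at $\{t,X(t)\}$, we have
$$\mathrm{pr}(|g|\le2h)\le\mathrm{pr}(|\mu|\le h^{1/2})+\mathrm{pr}(f\le2h^{1/2})=O(n^{-c}).$$
Hoeffding's inequality on a polynomial grid gives $\sup_{\mathcal J}(|\widehat{\mathrm{err}}-L|+|\mathrm{err}-L|)\le n^{-c}$ off a negligible event, with $c$ independent of $\gamma$. Since $L$ is continuous, Condition C implies that $L(t)-L(t^*)\ge c|t-t^*|^2$ on $\mathcal J$. For small $\gamma$, therefore, $t^0\in\mathcal T$, and $\hat t\in\mathcal T$ off a negligible event.

Put $\Lambda=L+\sum_k\{\Lambda_k-R_k(\mu,\cdot)\}$. By parts (a) of the propositions, $\nabla^2\Lambda=V+o(1)$ on $\mathcal T$ and $|\nabla\Lambda(t^*)|\lesssim h^3$. Hence $\Lambda$ has an interior minimizer $t^1$ with $|t^1-t^*|\lesssim h^3$. For $t=t^1+n^{-1/3}u\in\mathcal T$,
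$$n^{2/3}\{\widehat{\mathrm{err}}(t)-\widehat{\mathrm{err}}(t^1)\}=\{\tfrac12+o(1)\}u^{\rm T}Vu+W_n(u)+\varepsilon_n(u),\tag{A16}$$
$$n^{2/3}\{R(t)-R(t^1)\}=\{\tfrac12+o(1)\}u^{\rm T}Vu+\varepsilon_n'(u).\tag{A17}$$
Here $W_n$, $\varepsilon_n$ and $\varepsilon_n'$ are $n^{-1/3}$ times the increments from $t^1$ to $t$ of $Q_1$, $Q_2$ and $Q_1'+Q_2'$, respectively.

Sum the bounds of the propositions over the $O(\log n)$ dyadic ranges of $1+|u|$. This shows that $\sup_u|W_n(u)|/(1+|u|)$ is bounded in every $L^m$, and that
$$\sup_u\frac{|\varepsilon_n(u)|+|\varepsilon_n'(u)|}{1+|u|}\to0\quad\text{in }L^2 .$$
Taking expectations in (A17) at $t=t^0$ gives
$$t^0-t^1=o(n^{-1/3}),\qquad\mathrm{err}(t^1)=e_r+o(n^{-2/3}).$$
Since $\gamma$ can be arbitrarily small, the bound on $t^0-t^*$ follows.

Let $\hat u=n^{1/3}(\hat t-t^1)$ and $\Upsilon_n=\sup_u|W_n(u)+\varepsilon_n(u)|/(1+|u|)$. The left side of (A16) is nonpositive at $\hat u$. Hence both $|\hat u|^2$ and the absolute value of the minimum in (A16) are at most $C(1+\Upsilon_n^2)$, which is uniformly integrable.

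Proposition 1(d) and the argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) now give $\hat u\to\zeta$ in distribution, with second moments. This proves (ii). The minimum in (A16) likewise converges, in distribution and in expectation, to that of $\tfrac12u^{\rm T}Vu+W(u)$.

(iii) Evaluating (A17) at $\hat u$ and taking expectations gives the first formula.

By parts (a) of the propositions, $|E\widehat{\mathrm{err}}(t^1)-\mathrm{err}(t^1)|\lesssim1/n$. Hence $ET_r=e_r+\{\varphi(1)+o(1)\}n^{-2/3}$, where
$$\varphi(a)=E\min_u\{\tfrac12a\,u^{\rm T}Vu+W(u)\}.$$
The processes $W(\lambda u)$ and $\lambda^{1/2}W(u)$ have the same law, so $\varphi(a)=a^{-1/3}\varphi(1)$. Evaluation at $u=\zeta$ gives $\varphi(a)\le\varphi(1)+(a-1)\theta_r$ for all $a>0$, with equality at $a=1$. Comparing derivatives there gives $\varphi(1)=-3\theta_r$. For $r=1$ this last identity is known; see Groeneboom (2011). □

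*Proof of Theorem 2.* By (A16), $T_r=\widehat{\mathrm{err}}(t^1)+O_p(n^{-2/3})$. Parts (a) and (b) of the propositions then give
$$T_r-e_r=n^{-1}\sum_i\{\ell^*(t^1;Z_i)-L(t^1)\}+o_p(n^{-1/2}).$$
By B(d), $\ell^*(t^1;Z)\to\ell^*(t^*_{(r)};Z)$ almost surely, and (i) follows. If $\hat p\ne p$, then $|\hat a_r-a_r|\ge d_n$ for some $r\le p$, so (ii) follows from (i).

Apply Proposition 1(b) and Hoeffding's inequality on a grid of mesh $n^{-1/2}$ in $\mathcal T$, together with Propositions 1(c) and 2(b). Off a negligible event, this gives
$$|T_r-e_r|\le\sup_{\mathcal T}|\widehat{\mathrm{err}}-\mathrm{err}|\prec n^{-1/2}.$$
Under the assumption of (iii), the event $\hat p\ne p$ is therefore negligible. Theorem 1(iii) completes the proof. □

## REFERENCES

AUSTERN, M. AND ZHOU, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

BAYLE, P., BAYLE, A., JANSON, L. AND MACKEY, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33**.

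BERRENDERO, J.R., CUEVAS, A. AND TORRECILLA, J.L. (2016). Variable selection in functional data classification: a maxima-hunting proposal. *Statist. Sinica* **26**, 619–638.

BERRENDERO, J.R., CUEVAS, A. AND TORRECILLA, J.L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Am. Statist. Assoc.* **113**, 1210–1218.

BOUSQUET, O., KLOCHKOV, Y. AND ZHIVOTOVSKIY, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Mach. Learn. Res.* **125**, 610–626.

CARBERY, A. AND WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

CHEN, L.-Y., LEE, S. AND SUNG, M.J. (2014). Maximum score estimation with nonparametrically generated regressors. *Economet. J.* **17**, 271–300.

CHERNOFF, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16**, 31–41.

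DELAIGLE, A., HALL, P. AND BATHIA, N. (2012). Componentwise classification and clustering of functional data. *Biometrika* **99**, 299–313.

FELDMAN, V. AND VONDRÁK, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *Proc. Mach. Learn. Res.* **99**, 1270–1279.

FERRATY, F., HALL, P. AND VIEU, P. (2010). Most-predictive design points for functional data predictors. *Biometrika* **97**, 807–824.

GROENEBOOM, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**.

HUANG, Y. (2026). Cross-audit projection for model risk prediction. arXiv:2607.02328.

KIM, J. AND POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

KNEIP, A., POß, D. AND SARDA, P. (2016). Functional linear regression with points of impact. *Ann. Statist.* **44**, 1–30.

LINDQUIST, M.A. AND MCKEAGUE, I.W. (2009). Logistic regression with Brownian-like predictors. *J. Am. Statist. Assoc.* **104**, 1575–1585.

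MCKEAGUE, I.W. AND SEN, B. (2010). Fractals with point impact in functional linear regression. *Ann. Statist.* **38**, 2559–2586.

MOHAMMADI, L. AND VAN DE GEER, S. (2005). Asymptotics in empirical risk minimization. *J. Mach. Learn. Res.* **6**, 2027–2047.

NUALART, D. (2006). *The Malliavin Calculus and Related Topics*, second edn. Berlin: Springer.

POß, D., LIEBL, D., KNEIP, A., EISENBARTH, H., WAGER, T.D. AND BARRETT, L.F. (2020). Superconsistent estimation of points of impact in non-parametric regression with functional predictors. *J. R. Statist. Soc. B* **82**, 1115–1140.

VAN DER VAART, A.W. AND WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
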